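# When is the generalized linearized ADMM with an indefinite proximal term a proximal point algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized linearized ADMM (G-LADMM) of Chang, Liu, Zhao and Song solves two-block convex programs with constraint $Ax+By=c$. It uses a positive definite proximal operator $D_A$ in the first subproblem and an indefinite one $D_B$ in the second. We determine when this method, read at its half steps, is a relaxed proximal point algorithm (PPA) for a maximal monotone operator in some metric. Let $\sigma$ be the penalty parameter, $\gamma\in(0,2)$ the total dual stepsize and $K=[A\ \ B]$. The method is a PPA with relaxation factor $\rho\in[1,2]$, for all convex objectives and in an explicit metric, if
$$\rho\ge\gamma\quad\text{and}\quad \operatorname{diag}(D_A,D_B)+\frac{(\rho-1)(\rho-\gamma)}{\rho^2}\,\sigma K^*K\succeq0 .$$
For any given $A$ and $B$ of rank at least three whose ranges intersect nontrivially, this condition is also necessary. This remains so if the objectives are smooth and strongly convex and the metric may depend on them. If $D_A\succeq0$ and one objective function is quadratic, we construct a Hessian-dependent metric in which the method is a relaxed PPA whenever the proximal parameter exceeds the optimal convergence bound $(2+\gamma)/4$. In the positive cases, if a KKT point exists, we obtain Fejér monotonicity and a Halpern acceleration with $O(1/k)$ KKT residual.

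**Keywords** alternating direction method of multipliers · proximal point algorithm · indefinite proximal regularization · nonexpansive mapping · Halpern iteration

**Mathematics Subject Classification** 65K10 · 90C25 · 47H05 · 47H09

## 1 Introduction

Much of the theory of the alternating direction method of multipliers (ADMM) rests on the fact that it is a proximal point algorithm (PPA). Eckstein and Bertsekas [1] proved this for the classical and relaxed methods. Reordering the updates gives related interpretations of ADMM [2] and of primal-dual methods [3], and singular metrics are treated in [4]. Sun et al. [5] used such an interpretation to accelerate ADMM with positive semidefinite proximal terms. Zhang et al. [6] recently extended the acceleration to the majorized ADMM, assuming that each proximal operator becomes positive semidefinite once the majorization operator is added.

Convergence, however, survives some indefiniteness that no curvature compensates. He et al. [7] showed that the linearization constant of the second subproblem may be multiplied by any factor above $3/4$. Gao and Ma [8] studied the symmetric ADMM, and Jiang et al. [9] found the optimal factor $(2+\gamma)/4$ for the generalized ADMM; see [10,11] for primal-dual counterparts. These results use Lyapunov functions that compare several consecutive iterates with a solution, and they do not show that the iteration is nonexpansive.

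Chang et al. [12] proposed G-LADMM, which linearizes both subproblems, the first with a positive definite proximal term and the second with an indefinite one. They call it a PPA, in the sense that each subproblem evaluates a proximity operator. They also report fluctuating iterates, and note that their analysis gives no monotone decrease of the distance to a solution. This raises the following question.

*When is G-LADMM a relaxed PPA for a maximal monotone operator, in some metric? In particular, can its positive definite term pay for its indefinite one?*

Theorem 1 gives a sufficient matrix inequality, together with the metric. Theorems 2 and 3 show that the inequality is necessary for every pair $A,B$ satisfying a mild rank assumption. Theorem 4 shows that the obstruction needs two nonquadratic functions: if $D_A\succeq0$ and either function is quadratic, a condition on $D_B$ alone suffices, and that condition is sharp. To our knowledge, these are the first proximal point interpretations of a two-block ADMM whose indefinite proximal term is not offset by curvature or majorization.

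Several ideas have precedents. The shift by half an iteration follows [2,5]. For $\rho=2$, our matrix is the one that governs the proximal augmented Lagrangian method of He et al. [13], where $x$ and $y$ would be minimized jointly. The positive results are dissipation inequalities of the kind used in [14]. The cycle in Section 5.1 is in the spirit of the lossless S-procedure [15]. That a multi-step stability certificate need not control the distance between two trajectories is known in control theory [16].

Section 2 recalls the model and the algorithm, and Section 3 makes the question precise. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats a quadratic block, Section 7 gives applications, and Section 8 concludes.

## 2 The Model and the Algorithm

Consider
$$\min\{f(x)+g(y)\mid Ax+By=c\},\tag{1}$$
where $f,g$ are closed proper convex functions on finite-dimensional Euclidean spaces and $A,B$ are nonzero linear operators into $\mathbb R^m$. Set constraints are included in $f$ and $g$. A KKT point $(\bar x,\bar y,\bar\lambda)$ satisfies $A^*\bar\lambda\in\partial f(\bar x)$, $B^*\bar\lambda\in\partial g(\bar y)$ and $A\bar x+B\bar y=c$. For any self-adjoint $S$, definite or not, we write $\langle a,b\rangle_S=\langle a,Sb\rangle$ and $\|a\|_S^2=\langle a,a\rangle_S$.

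With $r^k=Ax^{k+1}+By^k-c$, G-LADMM [12] is
$$\left.\begin{aligned}
x^{k+1}&=\arg\min_x\big\{f(x)-\langle\lambda^k,Ax\rangle+\tfrac\sigma2\|Ax+By^k-c\|^2+\tfrac12\|x-x^k\|_{D_A}^2\big\},\\
\lambda^{k+\frac12}&=\lambda^k-\alpha\sigma r^k,\\
y^{k+1}&=\arg\min_y\big\{g(y)-\langle\lambda^{k+\frac12},By\rangle+\tfrac\sigma2\|\beta r^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|_{D_B}^2\big\},\\
\lambda^{k+1}&=\lambda^{k+\frac12}-\sigma\big(\beta r^k+B(y^{k+1}-y^k)\big).
\end{aligned}\right\}\tag{2}$$
Throughout, $\sigma>0$, the operators $D_A,D_B$ are self-adjoint, and
$$\gamma:=\alpha+\beta\in(0,2),\qquad D_A+\sigma A^*A\succ0,\qquad D_B+\sigma B^*B\succ0.\tag{3}$$
Both subproblems are linearized by the choice
$$D_A=\sigma(\tau_A\|A\|^2I-A^*A),\qquad D_B=\sigma(\tau_B\|B\|^2I-B^*B).\tag{4}$$
In [12], $\tau_A>1$ and $\tau_B$ may be smaller than one. The choice $D_A=0$ leaves the first subproblem exact, as in [7,8].

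## 3 The Half-Step Iteration

### 3.1 Notations

Replacing $(A,B,c,\lambda)$ by $(\sqrt\sigma A,\sqrt\sigma B,\sqrt\sigma c,\lambda/\sqrt\sigma)$, we assume $\sigma=1$, except in Section 7.2. Put
$$u=(x,y),\qquad v=(u,z),\qquad Ku=Ax+By,\qquad D=\operatorname{diag}(D_A,D_B).$$
For $\rho\in[1,2]$, set
$$\nu=\rho-1,\qquad s=\frac\gamma\rho,\qquad \kappa=\kappa(\rho)=\frac{(\rho-1)(\rho-\gamma)}{\rho^2}=\frac{\nu(1-s)}\rho,$$
$$\mathcal N=D+\kappa K^*K,\qquad \mathcal P_0=\operatorname{diag}(D,\gamma^{-1}I),\qquad \mathcal P=\operatorname{diag}(D+2\kappa K^*K,\gamma^{-1}I).$$
The condition to be studied is
$$\rho\ge\gamma\quad\text{and}\quad\mathcal N\succeq0.\tag{$C_\rho$}$$

### 3.2 The Iteration Map

Let $w^k=(x^k,y^k,\lambda^k)$ and $z^k=\lambda^k+By^k$. Then $z^{k+1}=z^k-\gamma r^k$, so the vector
$$v^k=(x^{k+1},y^k,z^{k+1})$$
is available after the first half of iteration $k$. By the optimality conditions of (2), $v^{k+1}=Tv^k$, where $Tv=v^+$ is determined by
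$$\left.\begin{aligned}
q&:=B^*(z-By^+)-D_B(y^+-y)\in\partial g(y^+),\\
p&:=A^*(z-By^+-r)-D_A(x^+-x)\in\partial f(x^+),\\
z^+&=z-\gamma r,\qquad r:=Ku^+-c.
\end{aligned}\right\}\tag{5}$$
The fixed points of $T$ are the vectors $(\bar x,\bar y,\bar\lambda+B\bar y)$ formed from KKT points. By (3), the maps $(\partial g+D_B+B^*B)^{-1}$ and $(\partial f+D_A+A^*A)^{-1}$ are Lipschitz. Hence
$$\|Tv-Tv'\|\le C_0\big(\|D(u-u')\|+\|z-z'\|\big),\tag{6}$$
with $C_0$ independent of $f,g,c$. Define the reflected map
$$R_\rho=I+\tfrac2\rho(T-I).$$

**Definition 1** *Let $\rho\in[1,2]$. We call $T$ a $\rho$-PPA if there are an affine subspace $\mathcal V\supseteq\operatorname{ran}T$, a positive semidefinite form $\mathcal S$ on its direction space (the metric), and a constant $C$ such that*
$$\|Tv-Tv'\|\le C\|v-v'\|_{\mathcal S},\qquad \|R_\rho v-R_\rho v'\|_{\mathcal S}\le\|v-v'\|_{\mathcal S}\qquad(v,v'\in\mathcal V).\tag{7}$$

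The first inequality says that the metric detects everything that affects later iterates. Thus $T$ acts on the Euclidean space $\mathcal V/\ker\mathcal S$. By Minty's correspondence between resolvents and everywhere defined firmly nonexpansive maps (see [1]), the second inequality says exactly that on this space
$$T=(1-\rho)I+\rho(I+\mathcal A)^{-1}$$
for a maximal monotone operator $\mathcal A$. The case $\rho=1$ is the unrelaxed PPA, and $\rho=2$ means that $T$ is nonexpansive.

**Lemma 1** *If $T$ is a $\rho$-PPA on $\mathcal V$, then it is a $\rho'$-PPA for all $\rho'\in[\rho,2]$, and the Euclidean Lipschitz constant of $R_\rho^k$ on $\mathcal V$ is $O(k)$.*

*Proof* The map $R_{\rho'}$ is a convex combination of $I$ and $R_\rho$, which gives the first claim. Let $e_k=R_\rho^kv-R_\rho^kv'$. Since $|1-2/\rho|\le1$, (7) gives $\|e_{k+1}\|\le\|e_k\|+2C\|e_0\|_{\mathcal S}$. □

## 4 A Proximal Point Interpretation

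Call a pair $(v,v^+)$ a *step* if $z^+=z-\gamma Ku^+$. For a step, define $p,q,r$ by the formulas in (5) with $c=0$, and put
$$F=\langle p,x^+\rangle,\qquad G=\langle q,y^+\rangle,\qquad \dot v=\frac{v^+-v}\rho,\qquad \tilde v=v+\dot v .$$
Thus $v=\tilde v-\dot v$ and $v^+=\tilde v+\nu\dot v$.

An *increment* is a pair $(v_1-v_2,\,Tv_1-Tv_2)$. It is a step, and it has $F,G\ge0$ because subdifferentials are monotone. Moreover, $R_\rho v_1-R_\rho v_2=\tilde v+\dot v$. So the second inequality in (7) is equivalent to
$$\langle\tilde v,\dot v\rangle_{\mathcal S}\le0\quad\text{for all increments with }v_1,v_2\in\mathcal V.\tag{8}$$

**Lemma 2** *Every step satisfies*
$$-\rho\langle\tilde v,\dot v\rangle_{\mathcal P_0}=F+G+(1-s)\|r\|^2+\rho\nu\|\dot u\|_D^2,\tag{9}$$
$$-\rho\langle\tilde v,\dot v\rangle_{\mathcal P}=F+G+(1-s)\|K\tilde u\|^2+\rho\nu\|\dot u\|_{\mathcal N}^2.\tag{10}$$

*Proof* Since $r=Ax^++By^+$,
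$$F+G=\langle z,r\rangle-\|r\|^2-\langle u^+-u,u^+\rangle_D .$$
From $\dot z=-sr$ and $z=\tilde z+sr$ we get $\langle z,r\rangle=-\frac\rho\gamma\langle\tilde z,\dot z\rangle+s\|r\|^2$. Also $\langle u^+-u,u^+\rangle_D=\rho\langle\tilde u,\dot u\rangle_D+\rho\nu\|\dot u\|_D^2$. This proves (9). Next, $r=K\tilde u+\nu K\dot u$ and $(1-s)\nu=\rho\kappa$, so
$$(1-s)\|r\|^2=(1-s)\|K\tilde u\|^2+2\rho\kappa\langle K\tilde u,K\dot u\rangle+\rho\nu\kappa\|K\dot u\|^2 .$$
Substituting this into (9) gives (10). □

**Theorem 1** *Let $\rho\in[1,2]$ satisfy $(C_\rho)$. Then, for all $f,g,c$, the map $T$ is a $\rho$-PPA on the whole space, with the metric*
$$\|v\|_{\mathcal P}^2=\|x\|_{D_A}^2+\|y\|_{D_B}^2+2\kappa\|Ax+By\|^2+\gamma^{-1}\|z\|^2 .$$

*Proof* Here $\kappa\ge0$, so $D+2\kappa K^*K=\mathcal N+\kappa K^*K$ is a sum of two positive semidefinite operators. A vector in its kernel is annihilated by both, hence by their difference $D$. Therefore $\|Du\|+\|z\|\le C_1\|v\|_{\mathcal P}$ for some $C_1$, and (6) gives the first inequality in (7). For an increment, all terms on the right of (10) are nonnegative, so (8) holds. □

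## 5 Necessity of the Condition

For the converse we use the assumption
$$\operatorname{ran}A\cap\operatorname{ran}B\ne\{0\},\qquad \operatorname{rank}A\ge3,\qquad \operatorname{rank}B\ge3.\tag{R}$$
Its first part says that the constraint really couples the blocks, since otherwise it determines $Ax$ and $By$ separately. Under (R), fix $e=Ax_e=By_e\ne0$.

### 5.1 An Expanding Cycle

**Lemma 3** *If a step has $F>0$ and $G>0$, then there are $H,H'\succ0$ such that $Tv=v^+$ for the data $f=\frac12\|\cdot\|_H^2$, $g=\frac12\|\cdot\|_{H'}^2$, $c=0$.*

*Proof* The operator $H=pp^*/F+I-x^+(x^+)^*/\|x^+\|^2$ is positive definite and satisfies $Hx^+=p$. Define $H'$ in the same way from $q$ and $y^+$. Then (5) holds. □

**Lemma 4** *Assume (R), and suppose that $(C_\rho)$ fails for some $\rho\in(1,2]$. Then there are $n\ge2$ and pairs $H_j,H_j'\succ0$, $0\le j<n$, such that the linear maps $R_{\rho,j}$ of the corresponding quadratic problems satisfy*
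$$R_{\rho,n-1}\cdots R_{\rho,0}\,v_0=\Lambda v_0$$
*for some $v_0\ne0$ and $\Lambda>1$. If $\rho\ge\gamma$, one can take $n=2$.*

*Proof* Call $v_0,\dots,v_n$ a *chain* if every pair $(v_j,v_j^+)$ is a step, where $v_j^+=v_j+\frac\rho2(v_{j+1}-v_j)$. Equivalently,
$$z_{j+1}=z_j-2sKu_j^+\qquad(0\le j<n).\tag{11}$$
Call it a *cycle* if $v_n=v_0$. Cycles form a linear space. All sums below run over $0\le j<n$. If $u_n=u_0$, then $\sum u_j^+=\sum u_j$. So any periodic sequence $(u_j)$ with $K\sum u_j=0$ extends to a cycle with $z_0=0$.

*Step 1: a cycle with $\sum(F_j+G_j)>0$.* Take $u_j=c_j\hat u$ with $c_j=\cos(2\pi j/n)$, and $z_0=0$. Here $\tilde v_j=(v_j+v_{j+1})/2$ and $\dot v_j=(v_{j+1}-v_j)/2$, so the left side of (10) sums to zero. Using $\sum c_jc_{j+1}=\cos(2\pi/n)\sum c_j^2$, we obtain
$$\sum(F_j+G_j)=-\Big[(1-s)\cos^2\tfrac\pi n\,\|K\hat u\|^2+\rho\nu\sin^2\tfrac\pi n\,\|\hat u\|_{\mathcal N}^2\Big]\sum c_j^2 .$$
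If $\mathcal N\not\succeq0$, take $n=2$ and $\|\hat u\|_{\mathcal N}^2<0$. Otherwise $s>1$, and we take $K\hat u\ne0$ and $n$ large. In both cases
$$\mu:=\frac1{2n}\sum(F_j+G_j)>0 .$$
This inequality is open in $\hat u=(\hat x,\hat y)$. By (R), we may perturb first $\hat x$ and then $\hat y$ so that $e,A\hat x,B\hat y$ are linearly independent. Choose $Z$ in their span with
$$\langle Z,e\rangle=1,\qquad\langle Z,A\hat x\rangle=\langle Z,B\hat y\rangle=0.$$

*Step 2: making every $F_j$ and $G_j$ positive.* The map $(u_j)\mapsto(u_j^+)$ is invertible on $n$-periodic sequences, because $\rho/2>1-\rho/2\ge0$. So there is a periodic sequence $(u_j')$ with
$$u_j'^{\,+}=\big((\mu-F_j)x_e,\ (\mu-G_j)y_e\big).$$
It satisfies $K\sum u_j'=\sum(2\mu-F_j-G_j)\,e=0$, and therefore extends to a cycle $(v_j')$ with $z_0'=0$. The constant sequence $(0,0,Z)$ is also a cycle, with $p=A^*Z$ and $q=B^*Z$.

For $M>0$, consider the cycle $v_j+M^{-1}v_j'+M(0,0,Z)$. Since $\langle Z,Ax_j^+\rangle=0$, its $j$-th value of $F$ is
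$$\big\langle p_j+M^{-1}p_j'+MA^*Z,\ x_j^++M^{-1}(\mu-F_j)x_e\big\rangle=\mu+O(M^{-1}).$$
The same holds for $G$. Fix $M$ large and denote this cycle again by $(v_j)$. All its $F_j$ and $G_j$ are positive, and $z_0=MZ=Ku_z$ for some $u_z$.

*Step 3: expansion.* Keep $v_0$, replace $u_n$ by $\Lambda u_0$, and replace $u_1$ by
$$u_1-(\Lambda-1)\Big(\frac{u_z}{2s}+\frac\rho2u_0\Big).$$
Recompute $z_1,\dots,z_n$ from (11). Since $\sum u_j^+=\sum u_j+\frac\rho2(u_n-u_0)$, we now have $2sK\sum u_j^+=-(\Lambda-1)z_0$. Hence $v_n=\Lambda v_0$.

For $\Lambda>1$ close to one, all $F_j$ and $G_j$ remain positive. Lemma 3 supplies $H_j,H_j'$ with $R_{\rho,j}v_j=v_{j+1}$. Finally, $v_0\ne0$ because $z_0\ne0$. □

### 5.2 From the Cycle to a Single Problem

Lemma 4 excludes a metric common to all problems. To exclude problem-dependent metrics, we place its Hessians along one convergent trajectory of a single problem.

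**Theorem 2** *Assume (R), and suppose that $(C_\rho)$ fails for some $\rho\in(1,2]$. Let $c=0$, and take $n,\Lambda$ from Lemma 4. There are strongly convex $f,g$ with Lipschitz gradients such that $T0=0$ and the following holds. For every affine subspace $\mathcal V\supseteq\operatorname{ran}T$ and every neighbourhood $U$ of $0$,*
$$\operatorname{Lip}\big(R_\rho^{\,n\ell}\big|_{U\cap\mathcal V}\big)\ge\Lambda^\ell\qquad(\ell\ge1).$$

*Proof* For small $t>0$, put
$$v^\circ=\Big(\frac{tx_e}{1-2\gamma t},\ \frac{ty_e}{1-2\gamma t},\ e\Big).$$
The pair $(v^\circ,(1-2\gamma t)v^\circ)$ is a step, and both $F$ and $G$ are $t\|e\|^2+O(t^2)>0$. Lemma 3 gives a quadratic problem with Hessians $H_\circ,H_\circ'\succ0$ for which
$$R_\rho v^\circ=\zeta v^\circ,\qquad\zeta=1-4st\in(0,1).$$
At the state $\zeta^kv^\circ$, the gradients in (5) are evaluated at $\xi_k=\zeta^ktx_e$ and $\eta_k=\zeta^kty_e$.

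The balls with centres $\xi_k$ and radii $\varrho_k=\frac{1-\zeta}3\|\xi_k\|$ are disjoint. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\varepsilon\le1$, define
$$\psi_k(x)=\chi\Big(\varepsilon\log\frac{\|x-\xi_k\|}{\varrho_k}\Big),\qquad
f(x)=\frac12\|x\|_{H_\circ}^2+\frac12\sum_{k\ge0}\psi_k(x)\,\|x-\xi_k\|^2_{H_{k\bmod n}-H_\circ},$$
with $\psi_k(\xi_k)=1$. The first and second derivatives of $\psi_k$ are $O(\varepsilon\|x-\xi_k\|^{-1})$ and $O(\varepsilon\|x-\xi_k\|^{-2})$, uniformly in $k$. Thus, on the $k$-th ball,
$$\nabla^2f=(1-\psi_k)H_\circ+\psi_kH_{k\bmod n}+O(\varepsilon).$$
For small $\varepsilon$, the Hessian is therefore bounded and uniformly positive definite on the complement of the origin. Also $f(x)=O(\|x\|^2)$ and $\nabla f(x)=O(\|x\|)$, so $f$ is $C^1$ and $\nabla f(0)=0$. Integration along lines shows that $f$ is strongly convex with Lipschitz gradient. It satisfies $\nabla f(\xi_k)=H_\circ\xi_k$, and it is quadratic with Hessian $H_{k\bmod n}$ near $\xi_k$. Construct $g$ in the same way from $\eta_k$, $H_\circ'$ and $H_j'$.

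For this problem, $T0=0$, and $(\zeta^kv^\circ)$ is still an orbit of $R_\rho$. By continuity of $T$, the map $R_\rho$ is affine near $\zeta^kv^\circ$, with linear part $R_{\rho,k\bmod n}$. So at each point $\zeta^{nj}v^\circ$, the derivative of $R_\rho^{n\ell}$ maps $v_0$ to $\Lambda^\ell v_0$. These points tend to $0$.

It remains to show that $v^\circ,v_0\in\mathcal V$. The subspace $\mathcal V$ contains $T0=0$ and $Tv^\circ=(1-2\gamma t)v^\circ$, hence $v^\circ$. It also contains the range of every derivative of $T$. So each $R_{\rho,j}$ acts modulo $\mathcal V$ as multiplication by $1-2/\rho$. Since $\Lambda\ne(1-2/\rho)^n$, we get $v_0\in\mathcal V$. □

**Remark 1** *For $\rho=2$ we have $R_\rho=T$, and the conclusion does not depend on our choice of variables. It excludes every representation $T^{k+k_0}=\Phi\circ Q^k\circ\Psi$, $k\ge0$, with Lipschitz maps $\Phi,\Psi$ and a nonexpansive map $Q$ of a metric space. Taking for $\Phi$ and $\Psi$ the two half steps, we see that on this problem the map $w^k\mapsto w^{k+1}$ is nonexpansive in no norm.*

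### 5.3 The Exact Domain

**Theorem 3** *Assume (R) and let $\rho\in[1,2]$. The following are equivalent.*

1. *$(C_\rho)$ holds.*
2. *There is one metric in which $T$ is a $\rho$-PPA for all $f,g,c$.*
3. *For $c=0$ and each pair of strongly convex $f,g$ with Lipschitz gradients, $T$ is a $\rho$-PPA in some metric, which may depend on $f$ and $g$.*

*Proof* Theorem 1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. For $\rho>1$, Theorem 2 and Lemma 1 give 3 ⇒ 1. If statement 3 holds for $\rho=1$, then by Lemma 1 it holds for every $\rho'\in(1,2]$. Hence $(C_{\rho'})$ holds, and we let $\rho'\downarrow1$. □

**Corollary 1** *Let $D_A,D_B$ be given by (4) with $\tau_A\ge1$, and let $\max\{1,\gamma\}<\rho\le2$. Then $(C_\rho)$ follows from*
$$(\tau_A-1+\kappa)(\tau_B-1+\kappa)\ge\kappa^2.\tag{12}$$
*The two conditions are equivalent if $AA^*$ and $BB^*$ share an eigenvector for their largest eigenvalues, in particular if $A$ or $B$ is a multiple of the identity.*

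*Proof* We have
$$\|u\|_{\mathcal N}^2\ge(\tau_A-1+\kappa)\|Ax\|^2+2\kappa\langle Ax,By\rangle+(\tau_B-1+\kappa)\|By\|^2,$$
which gives sufficiency. If $h$ is a shared eigenvector, equality holds when $x$ and $y$ are multiples of $A^*h$ and $B^*h$. Then $Ax$ and $By$ are arbitrary multiples of $h$, which gives necessity. □

With $\tau_*=(2+\gamma)/4$, condition (12) for $\rho=2$ reads
$$(\tau_A-\tau_*)(\tau_B-\tau_*)\ge(1-\tau_*)^2,\tag{13}$$
and strict inequality gives (12) for some $\rho<2$. The boundary is a hyperbola through $(1,1)$, with the optimal convergence bound $\tau_B=\tau_*$ of [7,9] as an asymptote. Thus every $\tau_B>\tau_*$ can be paid for by a sufficiently large $\tau_A$. For example, $\gamma=1$, $\tau_A=2$ and $\tau_B=0.9$ give a PPA with factor $\rho=3/2$.

By contrast, if $D_A=0$ and $A$ is surjective, then choosing $Ax=-By$ shows that $(C_\rho)$ forces $D_B\succeq0$.

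**Remark 2** *Under (R), condition $(C_2)$ also decides whether the objective may change between iterations. Suppose that all the problems used share a KKT point. If $(C_2)$ holds, the iterates are bounded, because the metric and the constant in Theorem 1 do not depend on $f,g$. If it fails, Lemma 4 gives exponential divergence under alternation between two strongly convex quadratic problems with the common solution $0$.*

## 6 Problems with a Quadratic Block

In this section $D_A\succeq0$ and $\max\{1,\gamma\}<\rho\le2$. Then $0<\nu\le1$, $0<s<1$ and $0<\kappa\le(2-\gamma)/4$. We replace $(C_\rho)$ by the weaker condition
$$\widehat D:=D_B+\kappa B^*B\succeq0.\tag{14}$$
By (3), it implies $D_B+tB^*B\succ0$ for every $t>\kappa$. A quadratic function helps because its optimality condition is linear, and so can be applied to $\tilde v$ and $\dot v$ separately. For a linear function $\delta$ of $v$, we write $\tilde\delta=\delta(\tilde v)$ and $\dot\delta=\delta(\dot v)$.

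### 6.1 A Quadratic First Block

Let $f$ be quadratic with Hessian $H\succeq0$. By the optimality condition for $x$, the range of $T$ and all $v^k$ lie in the affine subspace
$$\mathcal V_f=\big\{v\ \big|\ A^*\big(z-By+(\gamma-1)(Ku-c)\big)-\nabla f(x)\in\operatorname{ran}D_A\big\}.$$
It is the whole space if $D_A\succ0$. On its direction space, put $\delta=D_A^\dagger[A^*(z-By+(\gamma-1)Ku)-Hx]$, where $\dagger$ denotes the pseudoinverse. Then
$$\|x\|_H^2=\langle z-By+(\gamma-1)Ku,\ Ax\rangle-\langle\delta,x\rangle_{D_A}.\tag{15}$$

**Lemma 5** *Assume (14), and let $\theta=2\nu^2(1-s)/(2-s)$. Then $T$ is a $\rho$-PPA on $\mathcal V_f$, with the positive definite metric*
$$\|v\|_{\mathcal P_f}^2=\|v\|_{\mathcal P}^2+\frac{2\nu}\rho\|x\|_H^2+\frac{2\nu^2-\theta}{\rho^2}\|\delta\|_{D_A}^2 .$$

*Proof* Note that $0<\theta<\nu^2$. Put $t=2\kappa/(2-\gamma)$, so that $0<t\le\nu/\rho$. The last two terms of the metric are at least $t\|x\|_H^2+t^2\|\delta\|_{D_A}^2$. Insert (15) and $By=Ku-Ax$, and complete squares. This gives
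$$\|v\|_{\mathcal P_f}^2\ge\frac1\gamma\Big\|z+\frac{\gamma t}2Ax\Big\|^2+\frac{\gamma t(2-t)}4\|Ax\|^2+\frac34\|x\|_{D_A}^2+\kappa\|Ku\|^2+\|y\|_{\widehat D}^2 .$$
By (3), the right side vanishes only at $v=0$. So $\mathcal P_f$ is positive definite, and (6) gives the first inequality in (7).

Now take an increment, and write $a=A\dot x$, $b=B\dot y$, $\tilde r=K\tilde u$. By (5), $D_A\delta(v^+)=D_A(x^+-x)$, that is,
$$D_A(\tilde\delta+\nu\dot\delta)=\rho D_A\dot x .$$
Together with (14), this yields
$$\rho\nu\|\dot u\|_{\mathcal N}^2\ge\frac\nu\rho\|\tilde\delta+\nu\dot\delta\|_{D_A}^2+\nu^2(1-s)\big(\|a\|^2+2\langle a,b\rangle\big).\tag{16}$$
Since $F=\|\tilde x+\nu\dot x\|_H^2$, we have $F-2\nu\langle\tilde x,\dot x\rangle_H\ge\theta\|\dot x\|_H^2$. Apply (15) to $\dot v$, using $\dot z=-s(\tilde r+\nu(a+b))$ and $\gamma-s\nu=s$. We get
$$F-2\nu\langle\tilde x,\dot x\rangle_H\ge-\theta\big\langle s\tilde r+(1-s)a+(2-s)b,\ a\big\rangle-\frac\theta\rho\langle\dot\delta,\tilde\delta+\nu\dot\delta\rangle_{D_A}.\tag{17}$$
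Substitute (16), (17) and $G\ge0$ into (10). The terms in $\langle a,b\rangle$ cancel by the choice of $\theta$. With $\omega=\nu^2-\theta=\nu^2s/(2-s)\in(0,1)$, what remains is
$$-\rho\langle\tilde v,\dot v\rangle_{\mathcal P_f}\ge(1-s)\big[(1-\omega)\|\tilde r\|^2+\omega\|\tilde r-a\|^2\big]+\frac\nu\rho\big[\|\tilde\delta\|_{D_A}^2+\omega\|\dot\delta\|_{D_A}^2\big]\ge0 .$$
This is (8). □

### 6.2 A Quadratic Second Block

Let $g$ be quadratic with Hessian $H\succeq0$. Define the linear functions
$$Y=(H+D_B+B^*B)^{-1}(B^*z+D_By),\qquad\delta=Y-y .$$
They satisfy
$$\|Y\|_H^2=\langle z-BY,BY\rangle-\langle\delta,Y\rangle_{D_B}.\tag{18}$$

**Lemma 6** *Assume (14), and let $\theta=2(1-s)/s$. Then $T$ is a $\rho$-PPA on the whole space, with the metric*
$$\|v\|_{\mathcal P_g}^2=\|v\|_{\mathcal P_0}^2-2\|Y\|_H^2+\frac\theta{\rho^2}\|\delta\|_{\widehat D}^2+\frac{\kappa(\theta+2\rho)}{\rho^2}\|B\delta\|^2 .$$

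*Proof* By (18) and $y=Y-\delta$,
$$\|v\|_{\mathcal P_0}^2-2\|Y\|_H^2=\gamma^{-1}\|z-\gamma BY\|^2+\|x\|_{D_A}^2+\|Y\|^2_{D_B+(2-\gamma)B^*B}+\|\delta\|_{D_B}^2 .$$
We have $2-\gamma>\kappa$ and $\theta+2\rho>\rho^2$. Hence $\mathcal P_g\succeq0$, and on its kernel $Y$, $\delta$, $y$, $z$ and $D_Ax$ all vanish. By (6), the first inequality in (7) holds.

For an increment, $y^+=Y(v)=\tilde Y-\dot Y$. Therefore
$$\rho\dot y=\tilde\delta-\dot\delta,\qquad\rho\dot Y=\tilde\delta+\nu\dot\delta .$$
Since $\nu\le1$,
$$G+2\rho\langle\tilde Y,\dot Y\rangle_H=\|\tilde Y\|_H^2+2\nu\langle\tilde Y,\dot Y\rangle_H+\|\dot Y\|_H^2\ge0\ge-\theta\|\dot Y\|_H^2 .$$
Applying (18) to $\dot v$, with $\dot z=-sr$, gives
$$-\|\dot Y\|_H^2=s\langle r,B\dot Y\rangle+\|B\dot Y\|^2+\rho^{-1}\langle\dot\delta,\tilde\delta+\nu\dot\delta\rangle_{D_B}.$$
Insert these relations into (9), and discard $F$ and $\rho\nu\|\dot x\|_{D_A}^2$. Using $\theta s=2(1-s)$, we obtain
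$$\begin{aligned}
-\rho\langle\tilde v,\dot v\rangle_{\mathcal P_g}\ge{}&(1-s)\|r+B\dot Y\|^2+\frac{(1-s)(1+\theta)}{\rho^2}\|B(\tilde\delta+\nu\dot\delta)\|^2+\frac\nu\rho\|\tilde\delta-\dot\delta\|_{D_B}^2\\
&+\frac\theta\rho\langle\dot\delta,\tilde\delta+\nu\dot\delta\rangle_{D_B}-\frac\theta\rho\langle\tilde\delta,\dot\delta\rangle_{\widehat D}-\frac{\kappa(\theta+2\rho)}\rho\langle B\tilde\delta,B\dot\delta\rangle .
\end{aligned}$$
Now write $D_B=\widehat D-\kappa B^*B$ and $\kappa=\nu(1-s)/\rho$. The terms in $\|B\dot\delta\|^2$ and $\langle B\tilde\delta,B\dot\delta\rangle$ cancel, and the right side equals
$$(1-s)\|r+B\dot Y\|^2+\frac{(1-s)(1+\theta-\nu^2)}{\rho^2}\|B\tilde\delta\|^2+\frac\nu\rho\big(\|\tilde\delta-\dot\delta\|_{\widehat D}^2+\theta\|\dot\delta\|_{\widehat D}^2\big)\ge0 .$$
This is (8). □

### 6.3 The Exact Domain with a Quadratic Block

**Theorem 4** *Let $D_A\succeq0$ and $\max\{1,\gamma\}<\rho\le2$. Then $T$ is a $\rho$-PPA for every problem in which $f$ or $g$ is quadratic if and only if (14) holds.*

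*Proof* Lemmas 5 and 6 give sufficiency. Suppose that (14) fails. We have $\kappa(\rho')\to1$ as $\rho'\to\infty$, and $D_B+B^*B\succ0$. By continuity of the least eigenvalue, there are $\rho'>\rho$ and $y\ne0$ with $(D_B+\kappa(\rho')B^*B)y=0$.

Take $g=0$, $c=0$ and $f=\frac h2\|\cdot\|^2$. As $h\to\infty$, the linear map $T$ converges to the map obtained from (5) by replacing its second line with $x^+=0$. Direct substitution shows that $\big(0,\,y,\,\gamma(1-\rho')By/\rho'\big)$ is an eigenvector of this limit, with eigenvalue $1-\rho'$.

For large $h$, the map $T$ thus has a nonzero eigenvalue near $1-\rho'$, with an eigenvector in the complexification of $\operatorname{ran}T$. The corresponding eigenvalue of $R_\rho$ is near $1-2\rho'/\rho<-1$. By Lemma 1, $T$ is not a $\rho$-PPA. □

For $D_B$ as in (4), condition (14) reads $\kappa\ge1-\tau_B$. So for $\tau_*<\tau_B<1$, the least relaxation factor valid for all these problems is
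$$\rho_*=\frac{1+\gamma+\sqrt{(1+\gamma)^2-4\gamma\tau_B}}{2\tau_B}<2 .\tag{19}$$

## 7 Applications

### 7.1 Monotonicity and Acceleration

Standard facts about nonexpansive maps now apply. We use Lieder's theorem [17]: if $R$ is nonexpansive on a Hilbert space and $R\bar v=\bar v$, then the iteration $\hat v^{k+1}=\frac1{k+2}\hat v^0+\frac{k+1}{k+2}R\hat v^k$ satisfies $\|R\hat v^k-\hat v^k\|\le\frac2{k+1}\|\hat v^0-\bar v\|$.

**Corollary 2** *Suppose that (1) has a KKT point, with associated fixed point $\bar v$. Assume the hypotheses of Theorem 1, Lemma 5 or Lemma 6, and let $\mathcal S$ be the corresponding metric.*

*(a) If $\rho<2$, then $\|v^k-\bar v\|_{\mathcal S}$ and $\|v^{k+1}-v^k\|_{\mathcal S}$ are nonincreasing, and*
$$\|v^{k+1}-v^k\|_{\mathcal S}^2\le\frac{\rho}{(2-\rho)(k+1)}\|v^0-\bar v\|_{\mathcal S}^2 .$$

*(b) The iteration $\hat v^0=v^0$, $\hat v^{k+1}=\frac1{k+2}v^0+\frac{k+1}{k+2}R_\rho\hat v^k$ satisfies*
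$$\|T\hat v^k-\hat v^k\|_{\mathcal S}\le\frac\rho{k+1}\|v^0-\bar v\|_{\mathcal S}.$$
*The point $(x^+,y^+,z-By^+)$ computed from $\hat v^k$ by (5) has KKT residual $O(1/k)$.*

*Proof* Since $T=(1-\frac\rho2)I+\frac\rho2R_\rho$, the map $T$ is nonexpansive and
$$\|v^{k+1}-\bar v\|_{\mathcal S}^2\le\|v^k-\bar v\|_{\mathcal S}^2-\frac{2-\rho}\rho\|v^{k+1}-v^k\|_{\mathcal S}^2 .$$
This gives both monotonicity claims, and summation gives the bound in (a). The bound in (b) is Lieder's theorem on $\mathcal V/\ker\mathcal S$.

With $\lambda=z-By^+$, (5) gives the residuals
$$r=\frac{z-z^+}\gamma,\qquad p-A^*\lambda=-A^*r-D_A(x^+-x),\qquad q-B^*\lambda=-D_B(y^+-y).$$
Each of the three metrics bounds $\|Du\|+\|z\|$ up to a constant. So these residuals are $O(\|Tv-v\|_{\mathcal S})$. □

### 7.2 The LASSO and Image Decomposition Models

The models tested in [12] all have a quadratic first block: a least-squares term for LASSO, and $f=0$ for image decomposition. By Theorem 4, scheme (2) with $D_A\succeq0$ and $\tau_*<\tau_B<1$ is a PPA with factor (19) on these models, even where (13) fails.

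For example, consider
$$\min\big\{\tfrac12\|x-b\|^2+\eta\|y\|_1\ \big|\ x-My=0\big\}$$
with $D_A=0$, $\tau_*<\tau_B<1$ and $\rho\in[\rho_*,2]$. Restoring $\sigma$, Lemma 5 shows that
$$\frac1{\gamma\sigma}\big\|\lambda^{k+1}-\bar\lambda-\sigma M(y^{k+1}-\bar y)\big\|^2+\|y^k-\bar y\|_{D_B}^2+2\kappa\sigma\|x^{k+1}-My^k\|^2+\frac{2(\rho-1)}\rho\|x^{k+1}-\bar x\|^2$$
is the squared distance from $v^k$ to $\bar v$ in a true norm, and that it never increases. This gives a monotone distance to the solution, which the analysis of [12] did not provide.

## 8 Conclusion

Under the rank assumption (R), one matrix inequality decides whether the half-step map of G-LADMM is a relaxed PPA for all convex objectives, and it gives the least relaxation factor in $[1,2]$. A positive definite first proximal term can compensate an indefinite second one, at the rate given by the hyperbola (13). If $D_A\succeq0$ and one block is quadratic, no compensation is needed anywhere in the optimal convergence range.

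We have not settled necessity in Theorem 3 when (R) fails. The results concern structure and worst-case guarantees, and we make no claim that the accelerated indefinite method is faster in practice than its semidefinite counterpart.
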